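# The exact breakdown point of heavy-tailed regression with known covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many adversarial outliers an efficient algorithm for linear regression can tolerate when the design is heavy-tailed, its covariance is known, and the sample size is proportional to the dimension $d$. For designs of kurtosis at most $\gamma^2$, Depersin's spectral algorithm handles a fraction $c/\gamma^2$ of outliers, with $c$ very small. We show that the exact limit is $1/(2\gamma^2)$. No estimator goes beyond it, and every smaller fraction is handled in polynomial time from $O(d)$ samples. The fourth moment is nearly necessary for this: with a moment of order $3.8$, statistical query algorithms and low-degree tests need $d^{2-o(1)}$ samples strictly before the statistical breakdown point. Both facts follow from one formula for the computational threshold, valid for every class of designs defined by a compact convex constraint on one-dimensional marginals.

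## 1 Introduction

In linear regression one observes $N$ copies of $(X,Y)\in\mathbb R^d\times\mathbb R$ and estimates the minimizer $\beta^*$ of $\ell(\beta)=\mathbb E(Y-\langle\beta,X\rangle)^2$. Depersin [6] studied this problem when $\Sigma=\mathbb EXX^\top$ is known, an adversary replaces a set $\mathcal O$ of the observations, and, with $\xi=Y-\langle\beta^*,X\rangle$ and $\|u\|_\Sigma^2=u^\top\Sigma u$,

$$\mathbb E\langle u,X\rangle^4\le\gamma^2,\qquad \mathbb E\,\xi^2\langle u,X\rangle^2\le\sigma^2\qquad\text{whenever }\|u\|_\Sigma=1.\tag{1}$$

His median-of-means algorithm uses $K\gtrsim d\vee\log(1/\delta)\vee|\mathcal O|$ blocks and has excess risk $O(\sigma^2K/N)$ with probability $1-\delta$. This rate is optimal. The tolerated fraction of outliers is tiny, however, since the analysis asks for $N\ge360\,000\,\gamma^2K$. We ask how far this fraction can be raised while keeping polynomial time and $N=O(d)$.

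For mean estimation, efficient algorithms reach the optimal breakdown point [22]. For regression, the later algorithms for heavy-tailed designs [4, 12, 18, 19] assume a sufficiently small fraction of outliers. Sum-of-squares methods [2, 15] need certifiable moment bounds and larger samples. List-decoding algorithms [13, 20] tolerate many outliers, but need certifiable anti-concentration and a large polynomial sample size. For a Gaussian design with only the responses corrupted, $\ell_1$ regression tolerates a fraction $0.239$ [14].

On the negative side, the quadratic sample lower bounds of [1, 10] rely on an unknown covariance, and the lower bound of [8] concerns a majority of outliers. To our knowledge, the efficient breakdown point under (1) was not known. Our main result is the following.

**Theorem 1.** *Let $\Sigma$ be known and $|\mathcal O|\le\varepsilon N$.*

1. *Assume (1) and $\varepsilon<1/(2\gamma^2)$. There are $C=C(\varepsilon,\gamma)$ and an algorithm with the following property. Given $N\ge C(d+\log(1/\delta))$ observations, a bound $R_0\ge\|\beta^*\|_\Sigma$ and an integer $T$, it runs in time polynomial in $T$ and the input size, and with probability at least $1-\delta$,*
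$$\ell(\hat\beta)-\ell(\beta^*)\le\max\{C\sigma^2,\;4^{-T}R_0^2\}.$$
2. *If $\varepsilon>1/(2\gamma^2)$, no estimator has bounded error under (1), even when $\sigma=0$.*
3. *Replace the fourth moment bound in (1) by a bound on the moment of order $q\in(2,3.8]$, with a large enough constant. Then there is an interval of values of $\varepsilon$ on which $O(d)$ samples suffice for excess risk $O(\sigma^2)$, while efficient statistical query algorithms need $d^{2-o(1)}$ samples. The same bound holds for low-degree tests in the associated testing problem.*

For fixed $\varepsilon$, the bound $C\sigma^2$ has the order $\sigma^2K/N$. Part 1 therefore extends the rate of [6] to every fraction of outliers below the identifiability limit.

Theorem 1 is a special case of a general result. To each class of designs we attach two numbers, $\varepsilon_{\rm stat}$ and $\varepsilon_{\rm comp}$. Below both, our algorithm succeeds with $O(d)$ samples. Above the first, estimation is impossible. Above the second, the quadratic lower bounds apply. The proofs use two tools.

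- **A logarithmic relaxation.** As in [13, 20], we relax the unknown set of inliers to weights and choose weights that are as spread out as possible. We use only two moments of $\beta$, and maximize the sum of the logarithms of the weights. The optimality condition has the same form as for maximum likelihood in mixture models [16]. It turns out to give exactly the number of outliers an adversary needs. No certificate for (1) is required.
- **Hidden directions in Gaussian scale mixtures.** The lower bound matches moments along a hidden direction [9], conditionally on the response [10], after reweighting the law of the response [8]; see also [5]. Our construction adds a random scale in the other directions, which the heavy tails make available. With this addition the construction is optimal.

Section 2 gives the assumptions and the stochastic lemmas. Section 3 analyses the algorithm. Section 4 contains the lower bounds and evaluates the thresholds. The remaining proofs are in Section 6.

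## 2 Assumptions and preliminary stochastic results

### 2.1 Assumptions

Let $\mathcal M$ be a nonempty convex set of probability laws on $\mathbb R$, each with second moment $1$. We assume that $\mathcal M$ is compact for weak convergence and invariant under $z\mapsto-z$.

**Setting 1.** The pairs $(X_i,Y_i)_{i\le N}$ are independent copies of $(X,Y)$, and the following hold.

1. $\Sigma$ is known and invertible, and the law of $\langle u,X\rangle$ belongs to $\mathcal M$ whenever $\|u\|_\Sigma=1$.
2. $\sigma^2=\sup_{\|u\|_\Sigma=1}\mathbb E\,\xi^2\langle u,X\rangle^2$ is finite. It need not be known.
3. We observe pairs $(\tilde X_i,\tilde Y_i)$, equal to $(X_i,Y_i)$ outside a set $\mathcal O$ of size at most $\varepsilon N$. This set and the new values may depend on the whole sample.

Multiplying the covariates by $\Sigma^{-1/2}$, we assume from now on that $\Sigma=I$. The excess risk is then $|\hat\beta-\beta^*|^2$, where $|\cdot|$ is the Euclidean norm. Constants depend only on $\mathcal M$ and $\varepsilon$ unless stated otherwise.

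The main examples are, for $q>2$ and $0<p\le1$,
$$\mathcal M_{q,p}=\Big\{\mu:\ \int z^2\,d\mu=1,\ \int|z|^q\,d\mu\le p^{1-q/2}\Big\}.$$
They are compact by uniform integrability. The design assumption in (1) corresponds to $q=4$ and $p=1/\gamma^2$.

We now define the two thresholds. The first is
$$\varepsilon_{\rm stat}=\tfrac12\inf_{\mu\in\mathcal M}\mu(\mathbb R\setminus\{0\}).$$
For the second, let $G$ denote a standard Gaussian variable independent of everything else. A **profile** consists of random variables $Z\in\mathbb R$ and $S\ge0$ and an event $A$, such that

$$\text{the law of } Z\cos\phi+\sqrt S\,G\sin\phi\text{ belongs to }\mathcal M\text{ for every }\phi.\tag{2}$$

With the conventions $0/0=0$ and $\inf\emptyset=\infty$, set

$$\varepsilon_{\rm comp}=\inf_{\text{profiles}}\ \max\Big\{\mathbb P(A^c),\ \mathbb E\Big[\mathbf 1_A\frac{Z^2}{S}\Big]\Big\}.\tag{3}$$

To interpret (3), think of $Z$ as the coordinate of an inlier along $\beta^*$, and of $S$ as its variance in the other directions. The adversary deletes $A^c$. For each remaining inlier, it adds a mass $Z^2/S$ of outliers with the same response and with coordinate $-S/Z$. Together these points have mean $0$ and variance $S$ along $\beta^*$, just as in any other direction. The two terms in (3) are the deleted mass and the added mass.

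### 2.2 Bounds on two stochastic processes

Write $\mathbb P_N$ for the empirical measure of the uncorrupted sample. Let $\mathcal E_\tau$ be the event that, for both $W=X$ and $W=\xi X$,
$$\sup_{u\in\mathbb R^d,\ t\in\mathbb R}\big|\mathbb P_N(\langle u,W\rangle\le t)-\mathbb P(\langle u,W\rangle\le t)\big|\le\tau.$$

**Lemma 1.** *For a universal constant $C$, if $N\ge C\tau^{-2}(d+\log(1/\delta))$ then $\mathbb P(\mathcal E_\tau)\ge1-\delta$.*

This is the Vapnik–Chervonenkis inequality for half-spaces, whose VC dimension is $d+1$ ([21, Theorem 8.3.23] and the bounded differences inequality).

**Lemma 2 (Quadratic and multiplier processes).** *On $\mathcal E_\tau$, for all matrices $B\succeq0$ and all $t>0$,*
$$\mathbb P_N(X^\top BX>t)\le\frac{4\operatorname{Tr}B}{t}+8\tau,\qquad \mathbb P_N(\xi^2X^\top BX>t)\le\frac{4\sigma^2\operatorname{Tr}B}{t}+8\tau.$$

The analysis of the algorithm is deterministic on $\mathcal E_\tau$.

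## 3 Analysis of the algorithm

The algorithm maintains a ball containing $\beta^*$ and halves its radius in each round. It depends on a small constant $\tau\le1/2$ and a large integer constant $H$, both fixed below. Put $\lambda=(1-\tau^2/16)^{1/2}$.

> **Algorithm 1 (Descent).** Set $\beta_0=0$. For $t=0,\dots,T-1$:
>
> 1. Set $R_t=2^{-t}R_0$ and $\mathcal L_0=\{\beta_t\}$.
> 2. For $j=0,\dots,H-1$, with $R=\lambda^jR_t$, set
> $$\mathcal L_{j+1}=\mathcal L_j\cup\{\beta\pm\tfrac14\tau R\,e:\ \beta\in\mathcal L_j,\ e\in\texttt{Directions}(\beta,R)\}.$$
> 3. Set $\beta_{t+1}=\texttt{Select}(\mathcal L_H)$.
>
> Return $\hat\beta=\beta_T$.

**Theorem 2.** *In Setting 1, let $\varepsilon<\min(\varepsilon_{\rm stat},\varepsilon_{\rm comp})$. There are constants $\tau,H,C$ such that, if $N\ge C(d+\log(1/\delta))$ and $R_0\ge|\beta^*|$, then with probability at least $1-\delta$,*
$$|\hat\beta-\beta^*|\le\max\{C\sigma,\ 2^{-T}R_0\}.$$
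*The running time is polynomial in $T$ and the input size.*

We first describe `Directions`. Given $(\beta,R)$, the target is $h=(\beta^*-\beta)/R$. We relax the pair $(h,hh^\top)$ to a point of the convex set
$$\mathcal K=\{(m,M):\ M\succeq mm^\top,\ \operatorname{Tr}M\le1\}.$$
For such a point define
$$r_i=\frac{\tilde Y_i-\langle\beta,\tilde X_i\rangle}{R}-\langle m,\tilde X_i\rangle,\qquad s_i=\tau+\tilde X_i^\top(M-mm^\top)\tilde X_i,\qquad w_i=1-\frac{r_i^2}{s_i+r_i^2}.$$
The weight $w_i$ is the largest probability with which a variable of mean $r_i$ and variance $s_i$ can vanish. Both $r_i$ and $s_i+r_i^2$ are affine in $(m,M)$. Hence $w_i$ is a positive concave function on $\mathcal K$.

> **Algorithm 2 (`Directions`).** Find $(m,M)\in\mathcal K$ maximizing, up to additive error $\tau^4$, the concave function
> $$F(m,M)=\frac1N\sum_{i=1}^N\log w_i(m,M)-\frac1{2\tau}\|M\|_F^2.$$
> Return the leading $\min(d,\lceil2/\tau^2\rceil)$ unit eigenvectors of $M$.

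The next lemma is the core of the argument.

**Lemma 3.** *Let $\varepsilon<\min(\varepsilon_{\rm stat},\varepsilon_{\rm comp})$. For every small enough $\tau$, the following holds on $\mathcal E_\tau$. If $(1-\tau)R\le|\beta^*-\beta|\le R$ and $\sigma\le\tau^3R$, then the matrix found by Algorithm 2 satisfies $v^\top Mv\ge\tau^2$, where $v=h/|h|$.*

`Select` is a tournament in the spirit of [17]. It uses a constant $\kappa>0$. For $\beta\ne\beta'$, put $\Delta=|\beta-\beta'|$ and call $i$ a *voter* if $|\langle\beta-\beta',\tilde X_i\rangle|>\kappa\Delta$. A voter *supports* $\beta$ if $|\tilde Y_i-\langle\beta,\tilde X_i\rangle|\le\kappa\Delta/2$.

We say that $\beta$ *beats* $\beta'$ if more than half of the voters support $\beta$. No voter supports both points, so two points cannot beat each other. By convention, no point beats itself.

> **Algorithm 3 (`Select`).** Return a point $\beta\in\mathcal L$ minimizing
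> $$\operatorname{rad}(\beta)=\max\{|\beta-\beta'|:\ \beta'\in\mathcal L,\ \beta\text{ does not beat }\beta'\}.$$

**Lemma 4.** *Let $\varepsilon<\varepsilon_{\rm stat}$. There are constants $\kappa,C_1$ such that, for every small enough $\tau$, on $\mathcal E_\tau$ and for every finite nonempty $\mathcal L$,*
$$|\texttt{Select}(\mathcal L)-\beta^*|\le C_1\max\Big\{\sigma,\ \min_{\beta\in\mathcal L}|\beta-\beta^*|\Big\}.$$

**Proof of Theorem 2.** Fix $\tau$ small enough for Lemmas 3 and 4, and then $H$ with $C_1\lambda^H\le1/2$. By Lemma 1 we may work on $\mathcal E_\tau$.

*One step.* Suppose that $|\beta-\beta^*|\le R$ and $\sigma\le\tau^3R$. We claim that $\beta$, or one of the points generated from it, is within $\lambda R$ of $\beta^*$. If $|\beta-\beta^*|<(1-\tau)R$, the point $\beta$ itself will do.

Otherwise Lemma 3 gives $v^\top Mv\ge\tau^2$. Since $\operatorname{Tr}M\le1$, the eigenvalues that were discarded are at most $\tau^2/2$. The returned eigenvectors thus contribute at least $\tau^2/2$ to $v^\top Mv$. One of them, up to sign, therefore satisfies $\langle e,v\rangle\ge\tau/2$. As $|\beta-\beta^*|\ge R/2$,
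$$|\beta+\tfrac14\tau Re-\beta^*|^2\le R^2-\tfrac18\tau^2R^2+\tfrac1{16}\tau^2R^2=\lambda^2R^2.$$

*One round.* Suppose that $|\beta_t-\beta^*|\le R_t$ and $\sigma\le\tau^3\lambda^HR_t$. By the previous step, $\mathcal L_H$ contains a point within $\lambda^HR_t$ of $\beta^*$. Lemma 4 then gives $|\beta_{t+1}-\beta^*|\le R_t/2$.

*All rounds.* Let $t_*\le\infty$ be the first $t$ with $\sigma>\tau^3\lambda^HR_t$. For $t\le t_*$ we have $|\beta_t-\beta^*|\le R_t$, which settles the case $T\le t_*$. Round $t$ always moves the iterate by at most $HR_t$. So for $T>t_*$ the error is at most $(1+2H)R_{t_*}\le C\sigma$.

*Running time.* Each round makes a bounded number of calls to Algorithm 2. The set $\mathcal K$ is bounded and contains a ball of radius of order $1/d$ around $(0,I/(2d))$. On $\mathcal K$, the Lipschitz constant of $F$ is polynomial in the norms of the covariates and the rescaled residuals. The ellipsoid method therefore reaches accuracy $\tau^4$ in polynomial time. ∎

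**Remark 1.** If `Directions` returns a $1$-net of the unit sphere instead, Lemma 3 is not needed. The statistical guarantee of Theorem 2 then holds, in exponential time, for every $\varepsilon<\varepsilon_{\rm stat}$.

## 4 Lower bounds and examples

### 4.1 Both thresholds are sharp

The first obstruction is the classical two-point argument.

**Proposition 1.** *Let $\varepsilon>\varepsilon_{\rm stat}$ and $d=1$. For every estimator and every $t>0$, there is an instance of Setting 1 with $\sigma=0$ on which $|\hat\beta-\beta^*|\ge t$ with probability at least $1/2-e^{-cN}$. Under (1) with $\gamma^2\ge3$, this holds in every dimension.*

The second obstruction is computational. A *statistical query algorithm with sample size $N$* accesses the law $Q$ of the observations through the oracle $\mathrm{VSTAT}(N)$ of [11]. It adaptively submits functions $f$ with values in $[0,1]$. Each time it receives $\mu=\mathbb E_Qf$, up to an adversarial error of at most $\max\{1/N,\sqrt{\mu(1-\mu)/N}\}$.

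**Theorem 3.** *Let $\varepsilon_{\rm comp}<\varepsilon<1$. There are constants $c,C>0$ such that, for all $d\ge2$ and $b\in(0,1/2]$, there exist laws $Q_0$ and $P_v,Q_v$ on $\mathbb R^d\times\mathbb R$, indexed by unit vectors $v$, with the following properties. In parts 2 and 3, $v$ is uniform on the sphere.*

1. *$P_v$ satisfies items 1 and 2 of Setting 1 with $\Sigma=I$, $\beta^*=\sqrt{1-b^2}\,v$ and $\sigma\le Cb$. Moreover $\mathrm{TV}(P_v,Q_v)\le\varepsilon-c$.*
2. *Let $k\ge2$ be even and $N\le c\,b^2d^2/k^2$. For some $\mathrm{VSTAT}(N)$ oracle for $Q_v$, every algorithm making at most $n$ queries has $|\hat\beta-\beta^*|^2\ge|\beta^*|^2/2$ with probability at least $1-ne^{-k}-2/d$.*
3. *Let $f\in L^2(Q_0^{\otimes N})$ be a polynomial of degree $D\le d/4$ in the $N$ covariate vectors, with coefficients depending arbitrarily on the responses. Then*
$$\big(\mathbb E_v\mathbb E_{Q_v^{\otimes N}}f-\mathbb E_{Q_0^{\otimes N}}f\big)^2\le\big(e^{CND^2/d^2}-1\big)\operatorname{Var}_{Q_0^{\otimes N}}f.$$

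By part 1 and a coupling, the adversary can turn a sample from $P_v$ into a sample from $Q_v$. It exceeds its budget with probability at most $e^{-2c^2N}$.

Taking $b$ to be a small constant makes $|\beta^*|/\sigma$ as large as we wish. With polynomially many queries, part 2 thus rules out error $O(\sigma)$ unless $N\gtrsim d^2/\log^2d$. Part 3 says that tests of polylogarithmic degree cannot even detect the signal with $d^{2-\Omega(1)}$ samples.

### 4.2 Which moment is needed?

It remains to compare the two thresholds.

**Proposition 2.** *For $\mathcal M_{q,p}$ we have $\varepsilon_{\rm stat}=p/2$. Moreover:*

1. *if $q\ge4$, then $\varepsilon_{\rm comp}\ge p/2$;*
2. *if $p$ is small enough, then $\varepsilon_{\rm comp}\le0.499\,p$ for $q\le3.8$, and $\varepsilon_{\rm comp}\le0.47\,p$ for $q\le3$.*

**Proof of Theorem 1.** Part 1 follows from Theorem 2 and Proposition 2(1), with $p=1/\gamma^2$. Part 2 is Proposition 1. For part 3, take $0.499\,p<\varepsilon<p/2$ and combine Remark 1, Proposition 2(2) and Theorem 3. ∎

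Formula (3) also applies to light tails. If $\mathcal M$ contains only the standard Gaussian law, then (2) forces $Z$ to be standard Gaussian and $\mathbb ES=\mathbb ES^2=1$, so $S=1$. The best event is $A=\{|Z|\le t\}$, where $t$ solves $\mathbb P(|Z|>t)=\mathbb E[Z^2\mathbf 1_{|Z|\le t}]$. Numerically, this gives $\varepsilon_{\rm comp}\approx0.2615$, whereas $\varepsilon_{\rm stat}=1/2$.

## 5 Conclusion

Under the assumptions of [6], the tolerated fraction of outliers can be raised to any constant below $1/(2\gamma^2)$, and no further. Neither polynomial time nor a linear sample size lowers this limit. With slightly fewer than four moments, the two requirements together do lower it, in the models of Theorem 3.

There are two limitations. The computational lower bounds concern statistical queries and low-degree tests, and do not cover all polynomial-time algorithms. Also, unlike the algorithm of [6], ours is not practical: its lists are very large, and the constant $\tau$ comes from a compactness argument.

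We leave open the dependence of the constants on the distance to the threshold, and the exact exponent between $3.8$ and $4$ at which the gap closes.

## 6 Proofs

### 6.1 Stochastic proofs

**Proof of Lemma 2.** Let $W$ be $X$ or $\xi X$, and let $g\sim\mathcal N(0,B)$ be independent of it. If $W^\top BW>t$, then $\langle g,W\rangle^2>t$ with probability at least $\mathbb P(|G|>1)\ge1/4$ over $g$. Hence, on $\mathcal E_\tau$,
$$\tfrac14\mathbb P_N(W^\top BW>t)\le\mathbb E_g\mathbb P_N(\langle g,W\rangle^2>t)\le\frac{\mathbb E\langle g,W\rangle^2}{t}+2\tau.$$
The last expectation equals $\operatorname{Tr}B$ for $W=X$, and is at most $\sigma^2\operatorname{Tr}B$ for $W=\xi X$. ∎

### 6.2 Algorithmic proofs

**Proof of Lemma 3.** Suppose that the hypotheses hold but $v^\top Mv<\tau^2$. We show that the sample then contains an approximate profile of cost about $\varepsilon$, and pass to the limit.

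*Step 1: optimality.* Put
$$\rho_i=\frac{w_i(h,hh^\top)}{w_i(m,M)},\qquad\bar\rho_i=\min(\rho_i,1/\tau).$$
Move from $(m,M)$ a fraction $\theta=\tau^3$ of the way towards $(h,hh^\top)\in\mathcal K$. By concavity of $w_i$, and since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the change in $\log w_i$ is at least
$$\log\big(1+\theta(\bar\rho_i-1)\big)\ge\theta(\bar\rho_i-1)-\theta^2/\tau^2.$$
The change in $\|M\|_F^2$ is at most $2\theta(h^\top Mh-\|M\|_F^2)+2\theta^2$. The function $F$ cannot increase by more than $\tau^4$. Dividing by $\theta$ gives
$$\frac1N\sum_i\bar\rho_i\le1+\frac{h^\top Mh-\|M\|_F^2}{\tau}+3\tau.$$
Now $h^\top Mh<\tau^2$ and $\bar\rho_i\ge0$. It follows that

$$\frac1N\sum_i\bar\rho_i\le1+4\tau,\qquad\|M\|_F^2\le3\tau.\tag{4}$$

*Step 2: the inliers.* Let $P=M-mm^\top$. Using the uncorrupted sample, define for every $i$
$$D_i=\langle h-m,X_i\rangle,\qquad V_i=X_i^\top PX_i,\qquad \zeta_i=\xi_i/R,\qquad\omega_i=\zeta_i^2(D_i^2+V_i).$$
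Let $J=\{i\notin\mathcal O:\omega_i\le\tau^4\}$. The matrix $(h-m)(h-m)^\top+P$ has trace $|h|^2-2\langle h,m\rangle+\operatorname{Tr}M\le4$. Lemma 2 and $\sigma\le\tau^3R$ therefore give

$$|J^c|/N\le\varepsilon+16\tau^2+8\tau\le\varepsilon+16\tau.\tag{5}$$

For $i\in J$ we have $r_i=D_i+\zeta_i$, $s_i=\tau+V_i$ and $w_i(h,hh^\top)=\tau/(\tau+\zeta_i^2)$. Expanding the square,
$$\rho_i=\frac{\tau\,(s_i+(D_i+\zeta_i)^2)}{s_i(\tau+\zeta_i^2)}=1+\frac{D_i^2}{s_i}+\frac{2\tau D_i\zeta_i-\omega_i}{s_i(\tau+\zeta_i^2)}\ge1+\frac{D_i^2}{s_i}-3\tau.$$
The inequality uses $|D_i\zeta_i|\le\sqrt{\omega_i}\le\tau^2$ and $s_i\ge\tau$. Together with (4) and (5), it yields

$$\frac1N\sum_{i\in J}\min\Big(\frac{D_i^2}{\tau+V_i},\ \frac1\tau-1\Big)\le\varepsilon+23\tau.\tag{6}$$

*Step 3: a limit.* If the lemma is false, there is a sequence of instances as above with $\tau\to0$. The dimension, the law and the sample may all vary along it. All limits below are along this sequence or a subsequence. Let $I$ be uniform on $\{1,\dots,N\}$.

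By (4), $|m|^2\le\|M\|_F\to0$, so $|h-m-v|\to0$. By Lemma 2, $D_I-\langle v,X_I\rangle\to0$ in probability, and both $\langle v,X_I\rangle$ and $V_I$ are tight. After extraction,
$$\operatorname{Tr}P\to t\in[0,1],\qquad\big(\langle v,X_I\rangle,\,V_I,\,\mathbf 1_{I\in J}\big)\to(Z,S_0,\mathbf 1_A)\quad\text{in law}.$$
The law of $Z$ belongs to $\mathcal M$, because $\mathcal E_\tau$ holds and $\mathcal M$ is closed.

For each $L>0$, the function $(z,s)\mapsto\min(z^2/s,L)$ is lower semicontinuous on $\mathbb R\times[0,\infty)$. Apply the portmanteau theorem to (5) and (6), and then let $L\to\infty$. We obtain

$$\mathbb P(A^c)\le\varepsilon,\qquad\mathbb E[\mathbf 1_AZ^2/S_0]\le\varepsilon.\tag{7}$$

If $t=0$, Lemma 2 gives $S_0=0$. Then $Z=0$ almost surely on $A$, so $2\varepsilon_{\rm stat}\le\mathbb P(Z\ne0)\le\varepsilon$. This contradicts $\varepsilon<\varepsilon_{\rm stat}$.

*Step 4: the limit is a profile.* We may thus assume $t>0$, and we set $S=S_0/t$. Fix $\phi$. Let $g\sim\mathcal N(0,P/\operatorname{Tr}P)$ be independent of $I$, and put $u=v\cos\phi+g\sin\phi$. Conditioning on $I$ shows that
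$$\langle u,X_I\rangle\to Z\cos\phi+\sqrt S\,G\sin\phi\quad\text{in law}.$$
Let $X$ be an independent draw from the design law. Conditioning on $g$ and using $\mathcal E_\tau$, we see that $\langle u,X\rangle$ has the same limit.

Since $\|P\|_F\le\|M\|_F\to0$, the variances of $|g|^2$ and $\langle v,g\rangle$ tend to $0$. As $\mathbb E|g|^2=1$, we get $|u|\to1$ in probability. Hence $\langle u/|u|,X\rangle$ also has the same limit. Its law is a mixture of elements of the compact convex set $\mathcal M$, so it belongs to $\mathcal M$, and so does the limit.

This proves (2). Finally $S\ge S_0$, so (7) gives $\varepsilon_{\rm comp}\le\varepsilon$, a contradiction. ∎

**Proof of Lemma 4.** Put $\eta=\varepsilon_{\rm stat}-\varepsilon$. There is $\kappa>0$ such that $\mu(|z|>\kappa)\ge2\varepsilon+\eta$ for all $\mu\in\mathcal M$. Otherwise, a weak limit of counterexamples as $\kappa\to0$ would give mass at most $2\varepsilon+\eta<2\varepsilon_{\rm stat}$ to $\mathbb R\setminus\{0\}$.

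Assume $\tau\le\eta/20$. Let $\beta$ be a point of $\mathcal L$ closest to $\beta^*$, and let $r=C\max(\sigma,|\beta-\beta^*|)$. We show that, for $C$ large, $\beta$ beats every $\beta'$ at distance $\Delta>r$. Put $u=(\beta-\beta')/\Delta$.

In the uncorrupted sample there are at least $(2\varepsilon+\eta-2\tau)N$ voters. A voter who does not support $\beta$ satisfies
$$|\langle\beta^*-\beta,X_i\rangle|>\kappa\Delta/4\qquad\text{or}\qquad|\xi_i\langle u,X_i\rangle|>\kappa^2\Delta/4.$$
By $\mathcal E_\tau$ and Chebyshev's inequality, the fraction of such indices is at most
$$\frac{16}{\kappa^2C^2}+\frac{16}{\kappa^4C^2}+4\tau\le\frac\eta4$$
for $C$ large. The supporters of $\beta$ thus outnumber the other voters by more than $2\varepsilon N$. Each replacement changes this margin by at most $2$, so $\beta$ beats $\beta'$.

Consequently $\operatorname{rad}(\beta)\le r$. A point at distance more than $r$ from $\beta$ does not beat $\beta$, so its radius exceeds $r$. The selected point is therefore within $r$ of $\beta$, and we may take $C_1=C+1$. ∎

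### 6.3 Proofs of the lower bounds

**Proof of Proposition 1.** Let $X$ have a law in $\mathcal M$ with $\mathbb P(X\ne0)<2\varepsilon$, and let $Y=\beta^*X$ with $\beta^*=\pm t$. The adversary flips the sign of each nonzero response independently with probability $1/2$. By Hoeffding's inequality, this respects the budget except with probability $e^{-cN}$.

The flipped data have the same law for both values of $\beta^*$. No estimate is at distance less than $t$ from both, which proves the first claim.

Under (1) with $\gamma^2\ge3$, append $d-1$ independent standard Gaussian coordinates. The fourth moment of a unit marginal is at most
$$\gamma^2\cos^4\phi+6\cos^2\phi\sin^2\phi+3\sin^4\phi\le\gamma^2,$$
and the same argument applies. ∎

**Proof of Theorem 3.** Fix $\varepsilon'\in(\varepsilon_{\rm comp},\varepsilon)$ and a profile for which both terms in (3) are less than $\varepsilon'$. Intersecting $A$ with an event that removes little mass, we may assume that $S\le B$ and $|Z|\le B\sqrt S$ on $A$, for a constant $B$. On $A$, put $W=Z/\sqrt S\in[-B,B]$. Let $\eta=(\varepsilon-\varepsilon')/2$ and $a=\sqrt{1-b^2}$.

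*The clean law.* Let $G_\perp\sim\mathcal N(0,I-vv^\top)$. Let $\chi$ equal $1$ with probability $1-\eta$, and $-(1-\eta)/\eta$ otherwise. Take $G$, $G_\perp$ and $\chi$ independent of each other and of the profile. Define $P_v$ by
$$X=(aZ+b\sqrt S\,G)\,v+\sqrt S\,G_\perp,\qquad\xi=\mathbf 1_A\,\chi\,b\,(bZ-a\sqrt S\,G),\qquad Y=a\langle v,X\rangle+\xi.$$
For a unit vector $u$, the marginal $\langle u,X\rangle$ has the law in (2) with $\cos\phi=a\langle u,v\rangle$. So its law is in $\mathcal M$, and $\Sigma=I$.

Since $\mathbb E\chi=0$, we have $\beta^*=av$. Since $Z$ and $S$ are bounded on $A$, we have $\sigma\le Cb$. Note also that $Y=Z$ on $A\cap\{\chi=1\}$.

*Matching three moments.* For $|w|\le B$, let $\pi_w=(1-\eta)/(1+w^2)$. We seek a law $\nu_w=\pi_w\delta_w+(1-\pi_w)\nu'_w$ whose first three moments are $0,1,0$. This prescribes the first three moments of $\nu'_w$. The prescribed variance is
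$$\frac{1-\pi_w(1+w^2)}{(1-\pi_w)^2}=\frac{\eta}{(1-\pi_w)^2}>0.$$
For $x>0$, the centred law on $\{x,-1/x\}$ has variance $1$ and third moment $x-1/x$, which takes every real value once. We can therefore take $\nu_w'$ to be a two-point law depending continuously on $w$. All the laws $\nu_w$ are then supported in a fixed interval $[-B',B']$.

*The corrupted law.* Let $m_0=\mathbb E[\mathbf 1_A(1+W^2)]$. Draw $(Z,S)$ from the measure $m_0^{-1}\mathbf 1_A(1+W^2)\,d\mathbb P$, and then draw $U\sim\nu_W$. Define $Q_v$ by
$$Y=Z,\qquad X=\sqrt S\,X',\qquad X'=(aU+bG)\,v+G_\perp.$$
Define $Q_0$ in the same way, but with $X'\sim\mathcal N(0,I)$ independent of $(Y,S)$.

Let $\Pi$ be the law of $(X,Z)$ in the clean model, restricted to $A$. It has mass $\mathbb P(A)$. Considering the event $\chi=1$ and the atom of $\nu_W$ at $W$, we get
$$P_v\ge(1-\eta)\Pi,\qquad Q_v\ge(1-\eta)\Pi/m_0.$$
Since $\mathbb P(A)\ge1-\varepsilon'$ and $m_0\le\mathbb P(A)+\varepsilon'$,
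$$1-\mathrm{TV}(P_v,Q_v)\ge\frac{(1-\eta)\,\mathbb P(A)}{\max(1,m_0)}\ge(1-\eta)(1-\varepsilon')\ge1-\varepsilon+\eta.$$
This proves part 1.

*Correlations.* The remaining computations are standard; see [3, 5, 9]. We prove parts 2 and 3 for the richer observation $(Y,S,X')$, which determines $(X,Y)$.

Let $h_j$ be the orthonormal Hermite polynomials and $c_j=\mathbb E[h_j(U)\mid Y,S]$. Then $c_1=c_2=c_3=0$. Cramér's inequality $|h_j(z)|\le1.09\,e^{z^2/4}$ gives $c_j^2\le C_0$ for a constant $C_0$. By Mehler's formula, the likelihood ratio of $Q_v$ to $Q_0$ is
$$L_v=1+\sum_{j\ge4}a^jc_j\,h_j(\langle v,X'\rangle).$$
Hence, in $L^2(Q_0)$,

$$\langle L_v-1,L_{v'}-1\rangle=\sum_{j\ge4}b_j\langle v,v'\rangle^j,\qquad0\le b_j\le C_0a^{2j}.\tag{8}$$

For independent uniform $v,v'$, we have $0\le\mathbb E\langle v,v'\rangle^j\le(j/d)^{j/2}$.

*Statistical queries.* For a query $f$, let $\mu_v$ and $\mu_0$ be its means under $Q_v$ and $Q_0$, and let $s^2$ be its variance under $Q_0$. The sum in (8) is at most $C_0b^{-2}\langle v,v'\rangle^4$ in absolute value. By the Cauchy–Schwarz inequality in $L^2(Q_0^{\otimes k})$,
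$$\mathbb E_v(\mu_v-\mu_0)^k\le s^k\Big(\mathbb E_{v,v'}\langle L_v-1,L_{v'}-1\rangle^k\Big)^{1/2}\le\Big(\frac{16C_0s^2k^2}{b^2d^2}\Big)^{k/2}.$$
If $N\le b^2d^2/(32e^2C_0k^2)$, Markov's inequality gives $(\mu_v-\mu_0)^2\le s^2/(2N)$, except with probability $e^{-k}$. In that case $\mu_0$ is a legal answer, because
$$s^2\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+|\mu_v-\mu_0|.$$

Let the oracle answer $\mu_0$ whenever this is legal, and $\mu_v$ otherwise. Fix the randomness of the algorithm. Except with probability $ne^{-k}$, its run coincides with the run in which every answer is $\mu_0$. The output of that run lies on a line $\mathbb Ru$, with $|u|=1$, that does not depend on $v$. Except with probability $2/d$ we have $\langle u,v\rangle^2\le1/2$, and then $|\hat\beta-av|^2\ge a^2/2$. This proves part 2.

*Low degree.* Let $B_j\ge0$ be the coefficient of $x^j$ in $(1+\sum_{l\ge4}b_lx^l)^N$. The projection of $\mathbb E_vL_v^{\otimes N}$ onto the functions of degree at most $D$ in $X_1',\dots,X_N'$ has squared norm $\sum_{j\le D}B_j\,\mathbb E\langle v,v'\rangle^j$. With $x=\sqrt{D/d}\le1/2$, this is at most
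$$\sum_jB_jx^j\le(1+2C_0x^4)^N\le\exp(2C_0ND^2/d^2).$$
Removing the constant term and applying the Cauchy–Schwarz inequality proves part 3. ∎

### 6.4 Evaluation of the thresholds

**Proof of Proposition 2.** By Hölder's inequality, every $\mu\in\mathcal M_{q,p}$ has $\mu(\mathbb R\setminus\{0\})\ge p$. Equality holds for the law with mass $p/2$ at each of $\pm p^{-1/2}$ and the rest at $0$. Hence $\varepsilon_{\rm stat}=p/2$.

Jensen's inequality for the probability measure $z^2\mu(dz)$ shows that $\mathcal M_{q,p}$ shrinks as $q$ grows. So $\varepsilon_{\rm comp}$ is nondecreasing in $q$, and it suffices to treat $q=4$, $q=3.8$ and $q=3$.

*Part 1.* Let $q=4$, and suppose that some profile has both terms in (3) at most $p/2$. Put $c=\mathbb E[\mathbf 1_{A^c}Z^2]\in[0,1]$. Condition (2) gives $\mathbb EZ^4\le1/p$ and $3\,\mathbb ES^2\le1/p$. By the Cauchy–Schwarz inequality, $\mathbb E[\mathbf 1_{A^c}Z^4]\ge2c^2/p$.

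On $A$, write $Z^2=(|Z|/\sqrt S)\cdot\sqrt S\cdot|Z|$. Hölder's inequality with exponents $2,4,4$ gives
$$(1-c)^4\le\Big(\mathbb E\Big[\mathbf 1_A\frac{Z^2}S\Big]\Big)^2\,\mathbb E[S^2]\;\mathbb E[\mathbf 1_AZ^4]\le\frac{p^2}4\cdot\frac1{3p}\cdot\frac{1-2c^2}p.$$
Thus $f(c)\le1$, where $f(c)=12(1-c)^4+2c^2$. But $f$ is convex, with $f(5/8)=1043/1024$ and $f'(5/8)=-1/32$. Hence $f\ge1031/1024$ on $[0,1]$, a contradiction.

*Part 2.* Take the following parameters, where $\alpha_2$ is defined by $\alpha_1z_1+\alpha_2z_2=1$.

| $q$ | $\alpha_1$ | $z_1$ | $z_2$ | $s$ | $\alpha_2$ |
|---|---|---|---|---|---|
| $3.8$ | $0.499$ | $1.245$ | $0.61$ | $0.76$ | $0.62089\ldots$ |
| $3$ | $0.47$ | $1.15^2$ | $0.74^2$ | $0.81$ | $0.69106\ldots$ |

Let $(Z^2,S)$ take three values:

- $(z_1/p,\,0)$ with probability $\alpha_1p$;
- $(z_2/p,\,s/p)$ with probability $\alpha_2p$;
- $(0,\,s_0)$ otherwise, where $s_0$ is chosen so that $\mathbb ES=1$.

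For small $p$ we have $s_0\in(0,1)$. Give $Z$ a random sign, and let $A^c$ be the first of the three events. In both rows,
$$\mathbb P(A^c)=\alpha_1p,\qquad\mathbb E[\mathbf 1_AZ^2/S]=\alpha_2z_2p/s<\alpha_1p.$$

It remains to check (2). Let $W=Z\cos\phi+\sqrt S\,G\sin\phi$, which has second moment $1$. Put $t=\cos^2\phi$, $u=1-t$ and $\theta=q/2-1$. We need $p^\theta\,\mathbb E|W|^q\le1$.

The third event contributes $O(p^\theta)$ to this quantity, uniformly in $\phi$. On the $j$-th event, for $j=1,2$, write
$$|W|^q=(z_j^\theta W^2)^{1-\theta}(z_j^{\theta-1}W^4)^\theta.$$
By Hölder's inequality, these two events together contribute at most
$$\Psi(u)=(\Lambda t+xu)^{1-\theta}\,(\Lambda t^2+6xtu+yu^2)^\theta,$$
where
$$\Lambda=\alpha_1z_1^{1+\theta}+\alpha_2z_2^{1+\theta},\qquad x=\alpha_2z_2^\theta s,\qquad y=3\alpha_2z_2^{\theta-1}s^2.$$
The function $\Psi$ is continuous and does not depend on $p$. So (2) holds for small $p$ as soon as $\Psi<1$ on $[0,1]$.

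For $q=3$ we have $\Lambda<0.995$, $x<0.42$ and $y<1.84$. Therefore
$$\Psi^2\le0.991\,t^3+2.94\,t^2u+2.9\,tu^2+0.78\,u^3<(t+u)^3=1.$$

For $q=3.8$ we have $\Lambda<0.9995$, $x<0.303$ and $y<1.131$. Then $\Psi(0)=\Lambda<1$. The two bases in $\Psi$ are at most $1-0.697u$ and $1-0.182u+0.313u^2$, so
$$10\log\Psi(u)\le\log(1-0.697u)-1.638u+2.817u^2.$$
For $0<u\le0.8$, the right side is at most $u(2.817u-2.335)<0$. For $0.8\le u\le1$, the tangent line at $u=1$ gives $\log(1-0.697u)\le-1.19+2.31(1-u)$. The resulting upper bound is a convex quadratic. It is below $-0.23$ at $u=0.8$ and equals $-0.011$ at $u=1$, so it is negative on the whole interval. ∎
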